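\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotic Normality of the Wasserstein Estimator\\ in Location-Scale Model: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $W$-estimator selects the member of a statistical model to which the empirical distribution can be transported most cheaply. For a location-scale model on the line, Amari and Matsuda obtained its normal limit by the functional delta method. We give a short elementary proof. The estimator differs from an average of independent vectors by half of a transportation cost. This cost is the total overlap of a family of random intervals, and the binomial variance suffices to bound it. No empirical process, differentiation or smoothness of the density is needed. The original statement leaves its regularity conditions implicit, and it can fail even for a smooth positive density with finite fourth moment. We show separately that our condition is necessary, so the proof covers every model for which the theorem is true.
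\end{abstract}

\section{Introduction}

A divergence between probability distributions yields an estimator, namely the member of a statistical model that is closest to the empirical distribution. When the divergence is the quadratic transportation cost, the result is called the $W$-estimator \citep[see e.g.,][]{BBR2006,BJGR2019}. In a one-dimensional location-scale model it is a linear combination of order statistics. The main theorem of \citet[Theorem 3]{AM2022} says that it is asymptotically normal, with a covariance determined by the third and fourth moments of the model.

Their proof combines Donsker's theorem, a Hadamard derivative of a quantile functional, and the evaluation of three covariance integrals of a Brownian bridge. Other routes are available. One is the general theory of L-statistics with unbounded weights, under growth or regular variation conditions \citep{Shorack1972,MS1992}. Another is the central limit theorem for transportation costs of \citet{BGL2019}, which rests on the Efron--Stein inequality and has to be supplemented by an estimate of the bias (see \citet{BGLR2025} for a survey). \citet{AM2023} later pointed out that the $W$-estimator is asymptotically equivalent to the moment estimator.

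We prove the theorem from Fubini's theorem, the Cauchy--Schwarz inequality and the classical central limit theorem. Two known identities are used, and both are derived below. The first is the expansion of the square in the transportation cost, familiar from goodness-of-fit testing \citep{BCMR1999}. The second writes the cost as a double integral involving distribution functions; see \citet[Lemma 2.1]{Jourdain2012}. The work closest to our estimate is \citet{BL2019}, where the expected cost is bounded by a multiple of $n^{-1/2}\int|x|\sqrt{F(1-F)}\,dx$ and faster rates are related to connectedness of the support. We claim no novelty for these conditions. Our simplification is to read the integrand of the double integral as the overlap of two intervals. A one-line inequality for this overlap then gives the required order $o(n^{-1/2})$.

Some condition on the shape of the model is unavoidable, although \citet{AM2022} do not state one in their theorem. The condition that comes out of our proof turns out to be necessary as well as sufficient, so no generality is lost.

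Section 2 expresses the estimation error through the transportation cost, and section 3 proves the theorem. These two sections contain the whole proof. Section 4 adds the converse and gives examples, and section 5 compares the argument with earlier ones.

\section{$W$-estimator and transportation cost}

Let $f$ be a probability density on the line with mean $0$, variance $1$ and distribution function $F$. We put $m_j=\int z^jf(z)\,dz$ and assume throughout that $m_4<\infty$, as is needed for the limiting covariance to be defined. Let $x_1,\dots,x_n$ be independent observations from
\[
p(x,\mu,\sigma)=\frac1\sigma f\left(\frac{x-\mu}{\sigma}\right),
\]
with order statistics $x_{(i)}$ and empirical distribution function $F_n$. For a distribution function $G$ and $0<u<1$, we write $G^{-1}(u)=\inf\{x\mid G(x)\ge u\}$, so that
\begin{align}\label{inverse}
G^{-1}(u)\le x\iff u\le G(x).
\end{align}

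The cost of transporting $F_n$ to $p(x,\mu,\sigma)$ is the squared distance between $F_n^{-1}$ and $\mu+\sigma F^{-1}$ in $L^2(0,1)$. The functions $1$ and $F^{-1}$ are orthonormal, so the minimizer is
\begin{align*}
\hat\mu&=\int_0^1F_n^{-1}(u)\,du=\frac1n\sum_ix_i,\\
\hat\sigma&=\int_0^1F_n^{-1}(u)F^{-1}(u)\,du=\sum_ix_{(i)}\int_{(i-1)/n}^{i/n}F^{-1}(u)\,du.
\end{align*}
This is the $W$-estimator of \citet{AM2022}. Since $\int_0^1F^{-1}(u)\,du=0$, the law of $(\hat\mu-\mu,\hat\sigma-\sigma)/\sigma$ does not depend on the parameter. We therefore take $\mu=0$ and $\sigma=1$ in all proofs.

The cost from the empirical distribution to the true one is then
\[
C_n=\int_0^1\left(F_n^{-1}(u)-F^{-1}(u)\right)^2du=\frac1n\sum_ix_i^2-2\hat\sigma+1.
\]
Solving for $\hat\sigma$ gives the exact decomposition
\begin{align}\label{decomp}
\sqrt n\begin{pmatrix}\hat\mu\\ \hat\sigma-1\end{pmatrix}
=\frac1{\sqrt n}\sum_i\begin{pmatrix}x_i\\ \frac12(x_i^2-1)\end{pmatrix}
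-\begin{pmatrix}0\\ \frac12\sqrt n\,C_n\end{pmatrix}.
\end{align}

\section{Asymptotic normality of $W$-estimator}

We put
\[
s(x)=\sqrt{F(x)(1-F(x))},\qquad D(x,y)=|F(x)-F(y)|,
\]
and define, for $\eps>0$,
\begin{align}\label{J}
J(\eps)=\iint_{|y|\le|x|}\min\left\{s(x),\ \frac{s(x)^2}{\eps},\ \frac{\eps\,s(x)s(y)}{D(x,y)}\right\}dx\,dy.
\end{align}
A fraction with denominator $D(x,y)=0$ is read as $+\infty$.

\begin{theorem}\label{main}\upshape
If $J(\eps)\to0$ as $\eps\to0$, then
\begin{align}\label{asymp}
\sqrt n\begin{pmatrix}\hat\mu-\mu\\ \hat\sigma-\sigma\end{pmatrix}
\Rightarrow N\left(\begin{pmatrix}0\\0\end{pmatrix},\
\sigma^2\begin{pmatrix}1&\frac12m_3\\ \frac12m_3&\frac14(m_4-1)\end{pmatrix}\right).
\end{align}
The condition is satisfied whenever the support of the distribution is an interval and $\int|x|s(x)\,dx<\infty$. This integral is finite if $f$ has a finite absolute moment of some order greater than $4$.
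\end{theorem}

\begin{proof}
The summands in \eqref{decomp} are independent and identically distributed, with mean zero and the covariance matrix in \eqref{asymp}. By the central limit theorem and Slutsky's lemma, it suffices to show that $\sqrt n\,\E C_n\to0$.

Let $I(x)$ be the interval between $F(x)$ and $F_n(x)$, open on the left and closed on the right, and let $|I(x)|$ be its length. By \eqref{inverse}, $u\in I(x)$ means that exactly one of $F^{-1}(u)$ and $F_n^{-1}(u)$ is at most $x$. Hence
\[
\left|F_n^{-1}(u)-F^{-1}(u)\right|=\int_{-\infty}^\infty 1\{u\in I(x)\}\,dx.
\]
Squaring and integrating over $u$, we get
\begin{align}\label{overlap}
C_n=2\iint_{|y|\le|x|}L(x,y)\,dx\,dy,\qquad L(x,y)=|I(x)\cap I(y)|.
\end{align}
The overlap $L(x,y)$ is at most the length of either interval. If it is positive, the endpoints $F(x)$ and $F(y)$ are within $|I(x)|+|I(y)|$ of each other. Thus
\begin{align}\label{key}
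L(x,y)\le|I(x)|,\qquad L(x,y)\,D(x,y)\le2\,|I(x)|\,|I(y)|.
\end{align}
Put $\eps=1/\sqrt n$. Since $F_n(x)$ is an average of $n$ independent indicators,
\[
\E|I(x)|^2=\eps^2s(x)^2,\qquad \E|I(x)|\le\E\left|1\{x_1\le x\}-F(x)\right|=2s(x)^2.
\]
Taking expectations in \eqref{key} and using the Cauchy--Schwarz inequality, we obtain
\[
\E L(x,y)\le\min\left\{\eps s(x),\ 2s(x)^2,\ \frac{2\eps^2s(x)s(y)}{D(x,y)}\right\}.
\]
Therefore $\sqrt n\,\E C_n\le4J(1/\sqrt n)\to0$, which proves \eqref{asymp}.

If the support is an interval, then $D(x,y)>0$ whenever $s(x)>0$ and $y\ne x$. The integrand in \eqref{J} then tends to $0$ almost everywhere. It is dominated by $s(x)$, whose integral over $|y|\le|x|$ is $2\int|x|s(x)\,dx$, so $J(\eps)\to0$ when this is finite. Finally, a moment of order $4+\delta$ gives $s(x)^2\le\Pr(|x_1|\ge|x|)=O(|x|^{-4-\delta})$, which makes $|x|s(x)$ integrable.
\end{proof}

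We recover the efficiency result of \citet{AM2022}.

\begin{corollary}\upshape
When $f$ is Gaussian, the limiting covariance of the $W$-estimator is the inverse of the Fisher information matrix.
\end{corollary}

\begin{proof}
Theorem~\ref{main} applies with $(m_3,m_4)=(0,3)$, and both matrices equal ${\rm diag}(\sigma^2,\sigma^2/2)$.
\end{proof}

\section{Necessity of the condition}

Nothing in this section is needed for Theorem~\ref{main}. Its purpose is to show that the theorem misses no model. We use a second form of the condition, which measures how nearly flat $F$ is. For $\eta>0$, let
\begin{align*}
T_\eta&=\{(x,y)\mid |y|\le|x|,\ s(x)\ge\eta,\ 32D(x,y)\le\eta s(x)\},\\
K(\eta)&=\iint_{T_\eta}s(x)\,dx\,dy.
\end{align*}
Since $s(x)\to0$ as $|x|\to\infty$, the function $K$ is bounded on $[\eta_0,\infty)$ for every $\eta_0>0$.

\begin{theorem}\label{converse}\upshape
The following are equivalent.
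\begin{enumerate}
\item[(i)] The limit \eqref{asymp} holds.
\item[(ii)] $\sqrt n\,C_n\to0$ in probability.
\item[(iii)] $K(\eta)\to0$ as $\eta\to0$.
\item[(iv)] $J(\eps)\to0$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{main} shows that (iv) implies (i).

Assume (i). By \eqref{decomp}, $A_n=\sqrt n(\hat\sigma-1)$ and $B_n=A_n+\frac12\sqrt n\,C_n$ have the same limit law. The nonnegative variable $\arctan B_n-\arctan A_n$ thus has expectation tending to $0$, so it tends to $0$ in probability. As $A_n$ and $B_n$ are tight, $B_n-A_n\to0$ in probability, which is (ii).

Assume (ii). We bound the overlap from below by the usual Paley--Zygmund argument. For $\eta\le1$, take $n=\lceil\eta^{-2}\rceil$, so that $1\le\eta\sqrt n\le2$. Fix $(x,y)\in T_\eta$. Then $ns(x)^2\ge1$ and $\sqrt n\,D(x,y)\le s(x)/16$. The standardized binomial variable $Z=\sqrt n(F_n(x)-F(x))/s(x)$ satisfies
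\[
\E Z=0,\qquad\E Z^2=1,\qquad\E Z^4\le3+\frac1{ns(x)^2}\le4.
\]
H\"older's inequality $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$ gives $\E|Z|\ge1/2$, and hence
\[
\frac14\le\E\max(Z,0)\le\frac18+\Pr(Z\ge1/8)^{1/2}.
\]
So $\Pr(Z\ge1/8)\ge1/64$, and likewise $\Pr(Z\le-1/8)\ge1/64$. If $y\ge x$ and $Z\ge1/8$, then $F(x)\le F(y)<F_n(x)\le F_n(y)$, and
\[
\sqrt n\,L(x,y)=\sqrt n\,(F_n(x)-F(y))\ge\frac{s(x)}8-\frac{s(x)}{16}=\frac{s(x)}{16}.
\]
By symmetry, the same lower bound holds if $y<x$ and $Z\le-1/8$. It follows that
\[
Y=\iint_{T_\eta}s(x)\,1\{16\sqrt n\,L(x,y)\ge s(x)\}\,dx\,dy
\]
satisfies $0\le Y\le K(\eta)$ and $\E Y\ge K(\eta)/64$. This forces $\Pr(Y\ge K(\eta)/128)\ge1/128$. Since $Y\le8\sqrt n\,C_n$ by \eqref{overlap},
\[
\Pr\left(\sqrt n\,C_n\ge\frac{K(\eta)}{1024}\right)\ge\frac1{128}.
\]
Letting $\eta\to0$ gives (iii).

Assume (iii), and let $h(x,y)$ be the integrand in \eqref{J}. Fix $|y|\le|x|$ with $s(x)>0$, and abbreviate $s=s(x)$, $D=D(x,y)$. The function $u(1-u)$ is $1$-Lipschitz on $[0,1]$, so $s(x)s(y)\le s^2+D$ and
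\[
h(x,y)\le\min\{s,\eps s^2/D\}+\eps.
\]
Also, $(x,y)\in T_{\eps t}$ exactly when $32D/(\eps s)\le t\le s/\eps$. Therefore
\begin{align}\label{average}
\int_1^\infty s\,1\{(x,y)\in T_{\eps t}\}\,\frac{dt}{t^2}
\ge\min\left\{s,\frac{\eps s^2}{32D}\right\}-\eps
\ge\frac{h(x,y)-33\eps}{32}.
\end{align}
Fix $\delta>0$ and put $r=\delta/\sqrt\eps$. We use \eqref{average} on the region $|y|\le|x|\le r$, which has area $2r^2$, and $h\le s(x)^2/\eps$ elsewhere. This yields
\[
J(\eps)\le32\int_1^\infty K(\eps t)\,\frac{dt}{t^2}+66\delta^2+\frac2\eps\int_{|x|>r}|x|s(x)^2dx.
\]
Under (iii), $K$ is bounded on $(0,\infty)$, and the first term tends to $0$ by dominated convergence. Since $m_4<\infty$, we have $s(x)^2=o(x^{-4})$, so the last term is $o(\eps^{-1}r^{-2})=o(1)$. As $\delta$ is arbitrary, (iv) follows.
\end{proof}

When the tails of the density do not oscillate, the fourth moment alone is enough. The next statement covers every unimodal $f$ with $m_4<\infty$.

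\begin{corollary}\upshape
Suppose that the support is an interval and that $f$ is monotone on $(-\infty,-a]$ and on $[a,\infty)$ for some $a>0$. Then \eqref{asymp} holds.
\end{corollary}

\begin{proof}
We check (iii). Fix $b>a$. The part $|x|\le b$ of $K(\eta)$ tends to $0$ by bounded convergence, because $D(x,y)>0$ when $s(x)>0$ and $y\ne x$. By symmetry it remains to treat $x>b$. We may assume $F(b)<1$, and then $F(a)<F(b)$.

Let $\eta<F(b)-F(a)$ and $r=F^{-1}(1-\eta^2/2)$. If $(x,y)\in T_\eta$ and $x>b$, then $D(x,y)\le\eta$ and $1-F(x)\ge s(x)^2\ge\eta^2$, so $a<y\le x<r$. Since $f$ is nonincreasing on $[a,\infty)$,
\[
(x-y)f(x)\le D(x,y)\le\eta s(x),\qquad \tfrac12s(x)^2\le F(r)-F(x)\le rf(x).
\]
Thus $s(x)(x-y)\le2\eta r$, and the part $x>b$ of $K(\eta)$ is at most $2\eta r^2$. This tends to $0$, because $\eta^2r^4\le2\int_r^\infty z^4f(z)\,dz\to0$.
\end{proof}

We next give two cases in which \eqref{asymp} is false. First, suppose that the support has a gap, so that $F$ equals a constant $u\in(0,1)$ on an interval of length $\ell>0$. Then $K(\eta)\ge\frac12\ell^2\sqrt{u(1-u)}$ for all small $\eta$, and (iii) fails.

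Second, \eqref{asymp} can fail for a smooth and everywhere positive density. Let $V$ be a random variable with
\[
\Pr(V=2^j)=\Pr(V=-2^j)=c\,16^{-j}j^{-2}\qquad(j=1,2,\dots),
\]
where $c$ is the normalizing constant. Let $X=V+\xi$, where $\xi$ is standard normal and independent of $V$. The density of $X$ is symmetric, smooth and positive, and $\E X^4<\infty$. Rescaling $X$ to variance $1$ only multiplies $K$ by a constant, so we compute $K$ for $X$ itself.

The interval $G_j=[\frac54 2^j,\frac74 2^j]$ is at distance $2^{j-2}$ from the values of $V$. For $x\in G_j$, we have $F(x)\ge\frac12$ and $1-F(x)\ge\frac12\Pr(V=2^{j+1})$. Hence there is $c'>0$ such that, for all $j$ and all $x,y\in G_j$,
\[
s(x)\ge\frac{c'}{j4^j},\qquad D(x,y)\le\Pr(|\xi|\ge2^{j-2})\le2\exp(-4^j/32).
\]
Put $\eta_M=c'/(2M\,16^M)$. If $M$ is large and $M\le j\le2M$, these bounds give $s(x)\ge\eta_M$ and $32D(x,y)\le\eta_M^2$. So $T_{\eta_M}$ contains the triangle $\{x,y\in G_j,\ y\le x\}$, of area $4^j/8$, and
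\[
K(\eta_M)\ge\frac{c'}8\sum_{j=M}^{2M}\frac1j\ge\frac{c'}{16}.
\]
By Theorem~\ref{converse}, \eqref{asymp} does not hold.

\medskip
{\textbf{Remark}}\quad The two examples correspond to two places where the delta-method argument tacitly requires regularity. The expansion of the quantile function divides by $f$. Moreover, the resulting derivative $H\mapsto-\left(\int H(x)\,dx,\int xH(x)\,dx\right)$ is not continuous in the uniform norm when the support is unbounded.

\section{Discussion}

The delta method approximates the $W$-estimator by a linear functional and needs a limit theorem in a function space to control the error. In \eqref{decomp} the error is known exactly and has a fixed sign, so its expectation is all that has to be bounded. The covariance is read off from the linear term, with no Brownian bridge integrals. The inequality \eqref{key} treats the center and the tails of the distribution together, which is why section 3 needs neither truncation nor approximation of $F$.

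For a distribution with finite fourth moment and continuous quantile function, the theorem of \citet{BGL2019} gives $\sqrt n(C_n-\E C_n)\to0$ in probability. In the second example above, therefore, $\hat\sigma$ is still asymptotically normal around its own mean, and the failure of \eqref{asymp} is due to the bias $\E\hat\sigma-1=-\frac12\E C_n$. Those authors ask for sharp conditions under which the bias of an empirical transportation cost is $o(n^{-1/2})$. Theorem~\ref{converse} and the bound $\sqrt n\,\E C_n\le4J(1/\sqrt n)$ give such a condition for the quadratic cost when the target is the sampled density. Other targets, which arise in misspecified models, are not treated here.

\end{document}
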